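# MINIMAX RISK, ADDITIONAL OBSERVATIONS AND THE EQUIVALENCE OF RANDOM AND FIXED SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sample of random size is asymptotically equivalent, in Le Cam's sense, to a sample of fixed size. Consider any model in which the $\chi^2$ divergence is at most a constant times the squared Hellinger distance, and let $r_n$ be its minimax squared Hellinger risk. If $r_n\gtrsim 1/n$ and $r_{2n}\asymp r_n$, we prove that the Le Cam distance between $n$ and $n+m$ observations, $m\le n$, is of order $\min\{1,m\sqrt{r_n/n}\}$. The upper bound was known. The lower bound is new and needs no structure of the parameter set. In such models an independent, asymptotically normal sample size with mean $n$ and variance $\beta n$, where $1\lesssim\beta=o(n)$, is equivalent to the size $n$ if and only if $\beta r_n\to0$. For bounded $\beta$ and a fixed class of densities with bounded second logarithmic moments and uniformly integrable reciprocals, equivalence holds if and only if the class is totally bounded in $L^1$.

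**Key words:** random sample size, Poissonization, Le Cam distance, sample amplification, minimax risk, information density.

## 1. INTRODUCTION

Our purpose is to decide when a sample of random size carries asymptotically the same statistical information as a sample of fixed size.

Random sizes arise when data are collected for a prescribed time or over a prescribed region. Since Kac [10] they have also been introduced on purpose, to create independence. Beghin [4] found the limits of three randomly indexed empirical processes used in testing fit and independence. Two of the limits depend on the variance-to-mean ratio $\beta$ of the index, and the third does not. Such results concern particular statistics. To learn whether the randomness of the size matters for *any* statistical problem, one has to compare the experiments.

This is closely tied to the question of how much information a few additional observations contain. Le Cam [11] bounded that information by means of a dimension coefficient. Helgeland [8] and Mammen [14] obtained the order $m/n$ for $m$ additional observations in finite-dimensional models. Le Cam's sufficient condition for Poissonization [12] is a step in the equivalence of density estimation and white noise (Nussbaum [15]; see [17] for rates). Low and Zhou [13] found a much weaker sufficient condition. It covers all compact sets of continuous densities on a cube, and gives the correct smoothness threshold for Besov balls.

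The problem reappeared under the name of *sample amplification* [2]. The work closest to ours is that of Axelrod, Garg, Han, Sharan and Valiant [3]. They proved a general upper bound in terms of the $\chi^2$ estimation risk, which is Lemma 2.2 below. Their matching lower bounds concern exponential families, certain product models and specific examples. To our knowledge, no converse was available for an arbitrary parameter set, even for densities bounded above and below. We prove such a converse.

We first fix the notation. An observation $X_i=(X_{i1},\dots,X_{id})$ has $d\ge1$ independent components; the case $d=1$ imposes no structure. The $j$-th component takes values in a standard Borel space. Its law $P_{\theta j}$ has density $p_{\theta j}$ with respect to a probability measure $\mu_j$. The parameter $\theta$ ranges over an arbitrary set $\Theta$, which may link the components in any way.

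Let $\mathcal E_n$ be the experiment of $n$ i.i.d. observations, and $\mathcal E_\nu$ that of observing $(\nu,X_1,\dots,X_\nu)$. For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$ put
$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf T}\sup_\theta \mathrm{TV}(\mathsf TP_\theta,Q_\theta),\qquad \Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\},$$
where $\mathsf T$ runs over Markov kernels and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. A *Bayes problem* is a prior together with a loss function with values in $[0,1]$. Its Bayes risks satisfy
$$R_{\mathcal E}\le R_{\mathcal F}+\delta(\mathcal E,\mathcal F).\tag{1}$$
A kernel can be applied to part of a sample while the rest is kept. Hence
$$\Delta(\mathcal E_n,\mathcal E_{n+l})\le\lceil l/m\rceil\,\Delta(\mathcal E_n,\mathcal E_{n+m}).\tag{2}$$

We write $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$ and $\chi^2(P,Q)=\int(p-q)^2/q$, and KL for the Kullback–Leibler divergence. Recall that
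$$h^2\le \mathrm{KL}\le\log(1+\chi^2),\qquad \Big(\int\sqrt{pq}\Big)^2\ge\frac1{1+\chi^2}.\tag{3}$$
Let $s_\theta=(\sqrt{p_{\theta j}})_{j\le d}$, a point of the Hilbert space $\bigoplus_jL^2(\mu_j)$, and define
$$L(\theta,\theta')=\|s_\theta-s_{\theta'}\|^2=\sum_jh^2(P_{\theta j},P_{\theta' j}),\qquad r_n=\inf_{\hat s}\sup_\theta E_\theta\|\hat s-s_\theta\|^2,$$
where $\hat s$ is based on $n$ observations. By passing to an almost nearest point of a countable dense subset of the model, we get $\Theta$-valued estimators with $L$-risk at most $4r_n+\varepsilon$.

The estimators with $\|\hat s\|^2\le d$ form a weakly compact convex set in $L^2$, on which each risk is convex and weakly lower semicontinuous. So, by the minimax theorem [6], $r_n$ is the supremum of the Bayes risks over finitely supported priors.

**ASSUMPTIONS.** We consider a sequence of non-negative integer-valued indices $\nu$, with mean $\lambda$ and variance $\gamma^2$, and put $\beta=\gamma^2/\lambda$. We suppose that

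(A) $\nu$ is independent of the observations, and its law does not depend on $\theta$;

(B) $\lambda\to\infty$, $\gamma/\lambda\to0$ and $\liminf\beta>0$;

(C) $(\nu-\lambda)/\gamma$ converges in distribution to $N(0,1)$.

These include the assumptions of [4] whenever the limit of $\beta$ is positive, and they also allow $\beta\to\infty$. In statements about $\nu$ we take $n=[\lambda]$, the integer part. The model may change along the sequence unless it is called fixed. The first two theorems use one further condition:

(H) $\chi^2(P_{\theta j},P_{\theta' j})\le K\,h^2(P_{\theta j},P_{\theta' j})$ for all $\theta,\theta',j$.

It holds with $K=(1+B)^2$ if all densities lie between $1/B$ and $B$. It also covers Gaussian means in any bounded set (Section 3).

Theorem 2.1 relates the value of additional observations to $r_n$ under (H), and Theorem 2.5 does the same for a random index. Theorem 2.7 gives the compactness criterion under moment conditions. We obtain no criterion for completely arbitrary models, and Proposition 2.8 shows that compactness is neither necessary nor sufficient there.

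The idea of the converse is as follows. Under a suitable prior, $m$ further observations raise the logarithm of the posterior probability of the true parameter by about $mr_n$. Its fluctuations are only of order $\sqrt{nr_n}$, and no randomization can raise it appreciably.

Several ingredients come from coding theory. They are converses based on the information density (Verdú and Han [20]), the control of its variance by a Poincaré inequality (Polyanskiy and Verdú [16]), differentiation along erasures [1], and the equalizing property of an optimal input distribution [7]. What is needed here is that the increment and the variance are governed by the *same* estimation risk.

## 2. EQUIVALENCE RESULTS

We begin with deterministic sample sizes.

**THEOREM 2.1.** *Assume* (H), *and let $1\le m\le n$. There is a constant $C_0=C_0(K)$ such that*
$$1-\frac{C_0\,n}{m^2\,r_{n+m}}\ \le\ \Delta(\mathcal E_n,\mathcal E_{n+m})\ \le\ 2m\sqrt{\frac{K\,r_{[n/2]}}{n}}.\tag{4}$$
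*If, moreover, $nr_{6n}\ge a>0$, then*
$$\Delta(\mathcal E_n,\mathcal E_{n+m})\ \ge\ c\,\min\Big\{1,\ m\sqrt{\frac{r_{6n}}n}\Big\},\tag{5}$$
*where $c>0$ depends only on $K$ and $a$.*

In particular, the constants do not depend on $d$ or on $\Theta$. The proof uses three lemmas. The first is from [3], and we include its short proof. Let
$$\varrho_k=\inf\sup_\theta E_\theta\sum_j\chi^2(\hat Q_j,P_{\theta j}),$$
where the infimum is over probability measures $\hat Q_j$ computed from $k$ observations. Under (H) we have $\varrho_k\le4Kr_k$.

**LEMMA 2.2.** *In every model, $\Delta(\mathcal E_n,\mathcal E_{n+m})\le m\sqrt{\varrho_{[n/2]}/n}$ for all $n,m\ge1$.*

*Proof.* Compute the $\hat Q_j$ from the first $[n/2]$ observations, and keep these observations. For each $j$ separately, take the $j$-th components of the other $l\ge n/2$ observations, add $m$ draws from $\hat Q_j$, and permute at random.

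Condition on the first part, and put $c_j=\chi^2(\hat Q_j,P_{\theta j})$. Let $S,S'$ be independent uniform $m$-subsets of $l+m$ positions. The density of the new $j$-th column with respect to $P_{\theta j}^{l+m}$ has second moment
$$E(1+c_j)^{|S\cap S'|}=E\sum_{A\subset S}c_j^{|A|}P(A\subset S')\le\Big(1+\frac{c_jm}{l+m}\Big)^m.$$
By (3), the total Kullback–Leibler divergence is at most $(2m^2/n)E_\theta\sum_jc_j$. Pinsker's inequality completes the proof. ∎

For the converse we interpolate between integer sample sizes. Let $U_{ij}$ be uniform on $(0,1)$, independent of each other and of everything else. For real $t\ge0$, let the data $\mathcal D_t$ consist of all the $U_{ij}$ and of those $X_{ij}$ for which $i-U_{ij}\le t$. They increase with $t$, and at integer $t$ they are equivalent to $\mathcal E_t$. For a Bayes problem, $R(t)$ denotes the Bayes risk based on $\mathcal D_t$. It is non-increasing.

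Let $\vartheta$ have a finitely supported prior $\pi$, and put
$$\Lambda_t=\log\frac{\pi(\vartheta\mid\mathcal D_t)}{\pi(\vartheta)},\qquad a_t(\theta)=E_\theta\Lambda_t,\qquad I_t=E\Lambda_t,\qquad V_t=\sum_\theta\pi(\theta)\operatorname{Var}_\theta\Lambda_t.$$
These are finite, because $\Lambda_t$ is bounded above and $E_\theta e^{-\Lambda_t}\le1$. Let
$$b_t=E\|s_\vartheta-E(s_\vartheta\mid\mathcal D_t)\|^2=\sum_jb_{tj},$$
where $b_{tj}$ is the contribution of the $j$-th component. The formula $r_t=\sup_\pi b_t$ extends $r_n$ to a non-increasing function bounded by $d$.

Finally, let $\mathcal D_t^{ij}$ be $\mathcal D_t$ without $(X_{ij},U_{ij})$, and let $\hat p_{ij}=E(p_{\vartheta j}\mid\mathcal D_t^{ij})$ be the predictive density of $X_{ij}$.

**LEMMA 2.3.** *In every model, for $0\le x<y$ and $t\ge0$,*
$$I_y-I_x\ge(y-x)\,b_y,\tag{6}$$
$$V_t\le\sum_{i\le\lceil t\rceil}\sum_{j\le d}E\log^2\frac{p_{\vartheta j}(X_{ij})}{\hat p_{ij}(X_{ij})}.\tag{7}$$
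*Under* (H), *with $K'=2K(1+2K)$,*
$$V_t\le K'\lceil t\rceil\,b_t.\tag{8}$$

*Proof.* Let $i-1<t<i$. The mutual information $I_t$ is a multilinear function of the probabilities of revealing $X_{i1},\dots,X_{id}$, all of which equal $t-i+1$. Its $j$-th partial derivative is
$$I(\vartheta;X_{ij}\mid\mathcal D_t^{ij})=E\,\mathrm{KL}(p_{\vartheta j},\hat p_{ij})\ge E\big\|\sqrt{p_{\vartheta j}}-\sqrt{\hat p_{ij}}\big\|^2\ge b_{tj}.$$
The last step holds because $\sqrt{\hat p_{ij}}$ is an estimator based on $\mathcal D_t$. Thus $dI_t/dt\ge b_t$. Since $I_t$ is continuous and $b_t$ is non-increasing, (6) follows.

Given $\vartheta$, the pairs $(X_{ij},U_{ij})$ are independent. Replacing $\mathcal D_t$ by $\mathcal D_t^{ij}$ lowers $\Lambda_t$ by $\log(p_{\vartheta j}/\hat p_{ij})(X_{ij})$ if $X_{ij}$ is revealed, and leaves it unchanged otherwise. The Efron–Stein inequality [5] gives (7).

Now assume (H) and fix $i,j$. Write $w_\theta=\pi(\theta\mid\mathcal D_t^{ij})$ and $h^2_{\theta\theta'}=h^2(P_{\theta j},P_{\theta'j})$. We have $\log^2z\le(z-1)^2/z$, and $\chi^2$ is convex in its second argument. So the corresponding term of (7) is at most
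$$E\chi^2(p_{\vartheta j},\hat p_{ij})\le K\,E\sum_{\theta,\theta'}w_\theta w_{\theta'}h^2_{\theta\theta'}.\tag{9}$$
On the other hand, $b_{tj}$ is at least the Bayes risk of estimating $\sqrt{p_{\vartheta j}}$ from $(\mathcal D_t^{ij},X_{ij})$. That risk is half the expected squared distance between two posterior draws. By Bayes' formula,
$$b_{tj}\ge\frac12E\sum_{\theta,\theta'}w_\theta w_{\theta'}h^2_{\theta\theta'}\int\frac{p_{\theta j}\,p_{\theta'j}}{\hat p_{ij}}.$$
By the Cauchy–Schwarz inequality, the integral is at least $(\int\sqrt{p_{\theta j}p_{\theta'j}})^2$. By (3) and (H), this is at least $1/(1+2K)$. Hence (9) is at most $K'b_{tj}$, and summation gives (8). ∎

The increment in (6) is an average over the prior, and it might come from an unlikely set of parameters. The next lemma excludes this by the choice of the prior.

**LEMMA 2.4.** *Consider any model. Let $0\le x<y$, and suppose that $D=(y-x)r_y/2>0$. Suppose also that $V_x,V_y\le v$ for all finitely supported priors. Then there is a Bayes problem with*
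$$R(y)+1-R(x)\le\frac{18v}{D^2}+\frac3D.\tag{10}$$

*Proof.* Choose a finite set $\Theta_0$ carrying a prior with $b_y\ge r_y/2$. Let $\pi$ maximize the continuous function $I_y-I_x$ over all priors on $\Theta_0$, and call the maximum $G$. By (6), $G\ge D$.

Move mass from $\theta'$ to $\theta$, both in the support of $\pi$. The derivative of $I_t$ in this direction is $a_t(\theta)-a_t(\theta')$. Differentiation under the integral is legitimate: relative to the $\pi$-mixture, the likelihoods are bounded, and the densities of nearby mixtures are bounded away from zero. By maximality, $a_y-a_x$ is constant on the support. Thus
$$a_y(\theta)-a_x(\theta)=G\qquad\text{whenever }\pi(\theta)>0.$$

Let an action be a probability vector $\kappa$ on the support of $\pi$. Let the loss be zero if
$$\log\frac{\kappa(\theta)}{\pi(\theta)}\ \ge\ a_y(\theta)-\frac G3\ =\ a_x(\theta)+\frac{2G}3,$$
and one otherwise. Given $\mathcal D_y$, we may report the posterior. Chebyshev's inequality then gives $R(y)\le9v/G^2$.

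Now let $\kappa$ be any action based on $\mathcal D_x$. Zero loss requires that
$$\Lambda_x>a_x(\vartheta)+\frac G3\qquad\text{or}\qquad\frac{\kappa(\vartheta)}{\pi(\vartheta\mid\mathcal D_x)}\ge e^{G/3}.$$
The first event has probability at most $9v/G^2$. The ratio in the second has conditional expectation at most $\sum_\theta\kappa(\theta)=1$. Therefore $1-R(x)\le9v/G^2+e^{-G/3}$, and (10) follows. ∎

*Proof of Theorem 2.1.* The upper bound in (4) is Lemma 2.2 with $\varrho_k\le4Kr_k$.

For the lower bound put $T=m^2r_{n+m}/n$, which we may suppose positive. The risk may fall abruptly between $n$ and $n+m$, so we first select an interval on which it does not. Let $y_i=n+m2^{-i}$, and take the first $i\ge0$ with $r_{y_{i+1}}\le4r_{y_i}$. It exists because $r_t$ is bounded. With $x=y_{i+1}$ and $y=y_i$ we have
$$r_x\le4r_y,\qquad r_y\ge4^ir_{n+m},\qquad D=m2^{-i-2}r_y.$$
Hence $D^2\ge nTr_y/16$ and $D\ge mr_{n+m}/4\ge T/4$. By (8) we may take $v=8K'nr_y$. Lemma 2.4 and the monotonicity of $R$ give a Bayes problem with
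$$R(n+m)+1-R(n)\le C_0/T,\qquad C_0=2304K'+12.\tag{11}$$
Together with (1), this proves (4).

To prove (5), put $T_0=10C_0$. Suppose first that $nr_{2n}\ge T_0$, and let $z=\sqrt{T_0n/r_{2n}}\le n$. By (4), $\Delta(\mathcal E_n,\mathcal E_{n+\lceil z\rceil})\ge0.9$. By (2),
$$\Delta(\mathcal E_n,\mathcal E_{n+m})\ge\frac{0.9}{\lceil z/m\rceil}\ge0.45\min\{1,m/z\},$$
which implies (5).

Suppose next that $nr_{2n}<T_0$. It now suffices to prove a lower bound of order $m/n$. We claim that some pair of parameters satisfies
$$a_1\le nL(\theta,\theta')\le a_2,\qquad a_1=a/20,\quad a_2=3000T_0^2/a.\tag{12}$$
From $6n$ observations form three independent $\Theta$-valued estimators with $E_\theta\,nL(\hat\theta_i,\theta)\le5T_0$. The median $e$ of the three values $nL(\hat\theta_i,\theta)$ satisfies $P_\theta(e\ge u)\le75T_0^2/u^2$. Select one of the two estimators closest to each other. By the triangle inequality, its value of $nL(\cdot,\theta)$ is at most $9e$. If no pair satisfied (12), then $e$ would avoid $[a_1,a_2]$, and
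$$nr_{6n}\le9\,(a_1+150T_0^2/a_2)<a.$$
This contradiction proves the claim.

For a pair as in (12), let $\tau_l$ be the total variation distance between the laws of $l$ observations. The quantity $1-\tau_l$ lies between half the square of their affinity $\int\sqrt{pq}$ and the affinity itself. So (3) and (H) give
$$1-\tau_n\ge\tfrac12e^{-Ka_2},\qquad1-\tau_{Jn}\le e^{-Ja_1/2}.$$
Choose an integer $J=J(K,a)$ for which the second bound is at most $\frac14e^{-Ka_2}$. By (2),
$$\tfrac14e^{-Ka_2}\le\tau_{Jn}-\tau_n\le2\Delta(\mathcal E_n,\mathcal E_{Jn})\le2J\,\frac nm\,\Delta(\mathcal E_n,\mathcal E_{n+m}).\qquad∎$$

The condition $nr_{6n}\ge a$ only excludes models that can be estimated faster than at the parametric rate. Suppose that $\{s_\theta\}$ is fixed, connected and not a single point. Then for large $n$ it contains a pair with $L=1/n$. The uniform prior on this pair, with the calculation following (9), gives
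$$r_n\ge e^{-K}/(4n).\tag{13}$$

We turn to a random index. Its effect is more delicate, since the gain when $\nu>n$ can offset the loss when $\nu<n$.

**THEOREM 2.5.** *Assume* (A)–(C), *and* (H) *with a fixed $K$. For all large $n$,*
$$\Delta(\mathcal E_\nu,\mathcal E_n)\le4\sqrt{K\beta\,r_{[n/4]}}+5\gamma^2/n^2.\tag{14}$$
*If $nr_{3n}\to\infty$, then, for all large $n$,*
$$\min\{\delta(\mathcal E_\nu,\mathcal E_n),\,\delta(\mathcal E_n,\mathcal E_\nu)\}\ge c(K)\min\{1,\beta\,r_{3n}\}.\tag{15}$$
*Consequently, whenever $r_{[n/4]}=O(r_{3n})$,*
$$\Delta(\mathcal E_\nu,\mathcal E_n)\to0\quad\Longleftrightarrow\quad\beta\,r_n\to0,\tag{16}$$
*and the same criterion holds for each of the two deficiencies separately.*

Section 3 shows that both powers of $r_n$ occur. To deal with the cancellation, we repeat the randomization of the size until it has spread far enough.

**LEMMA 2.6.** *Assume* (A)–(C). *Suppose that, for positive integers $M=o(n)$, there are Bayes problems with $R(2n)\ge0.9$ and $R(2n+M)\le0.1$. Then both deficiencies in* (15) *are eventually at least $\frac1{30}\min\{1,\gamma^2/M^2\}$.*

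*Proof.* Put $\xi=\nu-n$, $\delta_1=\delta(\mathcal E_\nu,\mathcal E_n)$ and $\delta_2=\delta(\mathcal E_n,\mathcal E_\nu)$. For $l\ge n$, apply the kernels while leaving $l-n$ observations untouched. The size is observed and independent of the data, so (1) gives
$$-\delta_2\le ER(l+\xi)-R(l)\le\delta_1.\tag{17}$$

Let $S_i$ be a random walk with steps distributed as $\xi$, and let $J=\lceil4M^2/\gamma^2\rceil$. By (B), $J=o(n)$ and $\sqrt J/\gamma\to0$. Since $|E\xi|\le1$, the drift of $S_J/(\gamma\sqrt J)$ is negligible.

This variable converges to $N(0,1)$. Along subsequences with bounded $J$, this follows from (C). If $J\to\infty$, it follows from Lindeberg's theorem, because (C) and the unit variance make $(\nu-\lambda)^2/\gamma^2$ uniformly integrable. Also $\gamma\sqrt J=o(n)$, so Kolmogorov's inequality gives $P(\min_{i\le J}S_i<-n)\to0$.

Let $\tilde S$ be the value at time $J$ of the walk stopped on going below $-n$. Since $\gamma\sqrt J\ge2M$, both $P(\tilde S\ge M)$ and $P(\tilde S\le-M)$ are eventually at least $0.3$. Iterating (17) gives
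$$-J\delta_2\le ER(l+\tilde S)-R(l)\le J\delta_1,\qquad l\ge2n.$$
The choice $l=2n+M$ yields $J\delta_1\ge0.9\cdot0.3-0.1=0.17$. The choice $l=2n$ yields $J\delta_2\ge0.17$ in the same way. Finally, $J\le5\max\{1,M^2/\gamma^2\}$. ∎

*Proof of Theorem 2.5.* Using a separate kernel for each value of $\nu$, we get
$$\Delta(\mathcal E_\nu,\mathcal E_n)\le\sum_lP(\nu=l)\,\Delta(\mathcal E_l,\mathcal E_n).\tag{18}$$
Apply Chebyshev's inequality for $l<n/2$ and Lemma 2.2 for $l\ge n/2$. As $E(\nu-n)^2\le\gamma^2+1$, in every model and for large $n$,
$$\Delta(\mathcal E_\nu,\mathcal E_n)\le\sqrt{3\beta\varrho_{[n/4]}}+5\gamma^2/n^2.\tag{19}$$
This gives (14).

For (15), let $M=\lceil\sqrt{2T_0n/r_{3n}}\,\rceil$, which is $o(n)$. Inequality (11), with $2n$ and $M$ in place of $n$ and $m$, supplies the problems required in Lemma 2.6.

Sufficiency in (16) follows from (14). Conversely, suppose that $\beta r_n$ is bounded away from zero along a subsequence. Then so is $\beta r_{3n}$. Since $\beta/n\to0$, we have $nr_{3n}\to\infty$ there, and (15) applies. ∎

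For a fixed model and bounded $\beta$ the criterion becomes topological. It needs neither (H) nor any regularity of $r_n$. The next theorem applies in particular to Poisson indices ($\beta=1$) and to binomial indices with a fixed success probability in $(0,1)$.

**THEOREM 2.7.** *Let $d=1$, and let the model be a fixed set $\mathcal P$ of densities with respect to a probability measure $\mu$. Assume* (A)–(C) *with bounded $\beta$.*

(i) *Suppose that $\sup_{p\in\mathcal P}\int p\log_+^2p\,d\mu<\infty$. If either deficiency between $\mathcal E_\nu$ and $\mathcal E_n$ tends to zero, then $\mathcal P$ is totally bounded in $L^1(\mu)$.*

(ii) *Suppose that $\{1/p:p\in\mathcal P\}$ is uniformly $\mu$-integrable. If $\mathcal P$ is totally bounded in $L^1(\mu)$, then $\Delta(\mathcal E_\nu,\mathcal E_n)\to0$.*

*Proof.* (i) Call the supremum $W$, and suppose that $\mathcal P$ is not totally bounded. It then contains an infinite set with mutual Hellinger distances at least some $\varepsilon>0$. For every prior,
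$$I_k\le k\sup_p\int p\log p\,d\mu\le k\sqrt W.$$
Take the uniform prior on sufficiently many points of this set. By Fano's inequality, every rule misidentifies the point with probability at least $1/2$. Hence $r_k\ge\varepsilon^2/8$ for all $k$.

Consider one term of (7), with the subscripts omitted. We have $E(\hat p/p_\vartheta)(X)\le1$. We also have $E(1/\hat p)(X)\le1$, because $X$ has conditional density $\hat p$. If $Y\ge0$ and $EY\le1$, then $E\log_+^2Y\le2$ by Markov's inequality. Therefore
$$E\log^2\frac{p_\vartheta}{\hat p}\le E\log_+^2\frac{\hat p}{p_\vartheta}+2E\log_+^2p_\vartheta+2E\log_+^2\frac1{\hat p}\le2W+6,$$
and so $V_k\le(2W+6)k$.

Apply Lemma 2.4 with $x=2n$, $y=2n+M$ and $M=\lceil A\sqrt n\rceil$. For a large constant $A=A(W,\varepsilon)$, the right-hand side of (10) is eventually at most $0.1$. By Lemma 2.6, both deficiencies stay bounded away from zero.

(ii) By (19) it suffices to show that $\varrho_k\to0$. Fix $\varepsilon\in(0,1)$. A totally bounded set is uniformly integrable, so there is $A$ with $\int(p\wedge A)\ge1-\varepsilon$ on $\mathcal P$. Next choose $u>0$ with $A^2\int_{\{p<u\}}1/p\le\varepsilon$ on $\mathcal P$.

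Minimum distance estimation over finite nets [21] gives estimators $\tilde p\in\mathcal P$ with $\sup_pE_p\|\tilde p-p\|_1\to0$. Put $g=\tilde p\wedge A$. Since $(g^2-p^2)_+\le2A|\tilde p-p|$,
$$\int\frac{g^2}p\le1+\varepsilon+\frac{2A}u\|\tilde p-p\|_1.$$
The estimator $g/\int g$ now shows that $\limsup\varrho_k\le(1+\varepsilon)(1-\varepsilon)^{-2}-1$. Let $\varepsilon\to0$. ∎

The exponent in each hypothesis is the best possible.

**PROPOSITION 2.8.** *Assume* (A)–(C) *with bounded $\beta$.*

(i) *There is a class that is not totally bounded, has $\sup_p\int p\log_+^\alpha p<\infty$ for every $0<\alpha<2$, and satisfies $\Delta(\mathcal E_\nu,\mathcal E_n)\to0$.*

(ii) *There is a totally bounded class of uniformly bounded densities that has $\sup_p\int p^{-\alpha}<\infty$ for every $0<\alpha<1$, and satisfies $\liminf\Delta(\mathcal E_\nu,\mathcal E_n)>0$.*

*Proof.* (i) Let one observation be a batch of $N$ independent points from an unknown density $f$ on $[0,1]$, with $1/2\le f\le2$. Let $P(N=k)$ be proportional to $k^{-3}$, $k\ge1$, and let $\mu$ correspond to $f=1$. The density of a batch is at most $2^N$, which gives the moment bounds. The batches of size one show that the class is not totally bounded.

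Let $N_l$ be the total number of points in $l$ batches. Given $N_l$, the division into batches carries no information. Hence $\Delta(\mathcal E_l,\mathcal E_{l+m})$ is at most the total variation distance between the laws of $N_l$ and $N_{l+m}$.

The law of $N$ has span one. It lies in the domain of attraction of the normal law, with norming of order $\sqrt{l\log l}$. By Gnedenko's local limit theorem ([9], Theorem 4.2.1) and Scheffé's lemma, shifting $N_l$ by $o(\sqrt{l\log l})$ changes its law by $o(1)$ in total variation. The independent increment $N_{l+m}-N_l$ has mean $O(m)$. So the distance tends to zero for $m=O(\sqrt l)$, and (18) applies.

(ii) We use small unknown gaps in the support, in the spirit of [13]. For every large $k$ divide $[0,1]$ into $k^3$ equal cells, and put
$$\eta=k^{-1/2}\log k,\qquad\zeta=k^{-1/2}(\log k)^{-2}.$$
For each union $A$ of $\lceil\eta k^3\rceil$ cells, include the density $p_A$ proportional to $1_{A^c}+\zeta1_A$. Then $\int p_A^{-\alpha}\le1+2\eta\zeta^{-\alpha}$, which is bounded in $k$. Each $k$ contributes finitely many densities, and these approach the uniform density in $L^1$. So the class is totally bounded.

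Take $k=n$ and choose $A$ uniformly. The task is to name $n+\lceil\gamma\rceil$ distinct cells outside $A$. Since $n\eta\zeta\to0$, we may replace $p_A$ by the uniform density on $A^c$ at a cost $o(1)$. With $n$ observations, at least $\gamma$ unobserved cells must be named, and this succeeds with probability at most $(1-\eta)^\gamma\to0$. On the event $\nu\ge n+\lceil\gamma\rceil$, the observed cells suffice with probability tending to one. By (C), this event has a positive limiting probability. Now apply (1). ∎

## 3. STATISTICAL APPLICATIONS

For convex classes of densities bounded above and below, the side conditions on $r_n$ hold automatically.

**COROLLARY 3.1.** *Let $\mathcal P$ be a fixed convex set of densities with $1/B\le p\le B$, not reduced to one point. For all large $n$ and all $1\le m\le n$,*
$$\Delta(\mathcal E_n,\mathcal E_{n+m})\asymp\min\{1,m\sqrt{r_n/n}\},$$
*with constants depending only on $B$. Under* (A)–(C), *the criterion* (16) *holds.*

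*Proof.* By (13) and Theorems 2.1 and 2.5, it suffices to show that $r_{Jn}\ge c(B)J^{-2}r_n$ for integers $J\ge1$. On $\mathcal P$ the Hellinger and $L^2$ distances are comparable. So are the corresponding Bayes risks, each being half the expected squared distance between two posterior draws.

Fix $p_0\in\mathcal P$ and $t=1/(2J)$, and transport any prior by $p\mapsto(1-t)p_0+tp$. Reveal which of $Jn$ observations come from $p$. With probability at least $1/2$ there are at most $n$ of them. The new $L^2$ Bayes risk at size $Jn$ is therefore at least $t^2/2$ times the old one at size $n$. ∎

For these classes $r_n$ is determined by local metric entropy [18], and hence so is the distance in the corollary.

Next let the observations be $N(\theta,I_k)$, with $\theta$ in an arbitrary bounded set $\Theta\subset\mathbf R^k$. By sufficiency, each coordinate may be replaced by $N$ independent $N(\theta_j/\sqrt N,1)$ variables. For a shift $z$ we have $\chi^2=e^{z^2}-1$ and $h^2=2(1-e^{-z^2/8})$. Thus, for large $N$, (H) holds with $K=5$, and $L(\theta,\theta')\asymp|\theta-\theta'|^2$. Theorems 2.1 and 2.5 therefore apply to every such $\Theta$, with $r_n$ within absolute constants of the minimax quadratic risk. This includes sparsity, rank and order constraints, also when consistent estimation is impossible.

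Two Gaussian models show that (14) and (15) are both sharp, so that $r_n$ alone cannot determine the order of $\Delta(\mathcal E_\nu,\mathcal E_n)$. Let $\nu$ be Poisson with mean $n$, and let $k\to\infty$ with $k=o(n)$. In both models $r_l\asymp k/n$ for $l\asymp n$.

(i) *If $\Theta=\{\pm n^{-1/2}\}^k$, then $\Delta(\mathcal E_\nu,\mathcal E_n)\asymp k/n$.* Since $|\theta|$ is constant, the sum of the observations is sufficient even without $\nu$. Let $f_t$ be the density of $N(t\theta,tI_k)$. At the point $S=t\theta+\sqrt tZ$,
$$\partial_t\log f_t=\frac{|Z|^2-k}{2t}+\frac{\theta\cdot Z}{\sqrt t},\qquad\partial_t^2\log f_t=\frac k{2t^2}-\frac{|S|^2}{t^3}.$$
Hence $\|\partial_tf_t\|_1\le C\sqrt k/n$ and $\|\partial_t^2f_t\|_1\le Ck/n^2$ for $t\ge n/2$. The remainder in the first-order expansion at $t=n$ thus has total variation at most $C(t-n)^2k/n^2$. For $t<n/2$ the same bound is trivial. Averaging over $t=\nu$ removes the linear term and leaves $O(k/n)$. The lower bound is (15).

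(ii) *If $\Theta$ is a sufficiently large cube centred at zero, then $\Delta(\mathcal E_\nu,\mathcal E_n)\asymp\sqrt{k/n}$.* Take the prior $N(0,I_k)$ and the loss $1\{|\hat\theta-\theta|^2>k/(n+1)\}$. With $l$ observations the least posterior risk is $\rho(l)=P(\chi_k^2>k(l+1)/(n+1))$, whatever the data. Add an action with constant loss $\rho(n)$. Then $R(l)=\min\{\rho(l),\rho(n)\}$, and
$$R(n)-ER(\nu)\ge P(\nu\ge n+\sqrt n)\,\big(\rho(n)-\rho(n+\sqrt n)\big)\ge c\sqrt{k/n}.$$
Conditioning the prior on the cube changes each Bayes risk by at most the excluded mass. The upper bound is (14).

We finally return to the independence problem of [4], in which both marginals, one of them or neither is known. Consider densities on $[0,1]^2$ with values in $[1/2,2]$, the known marginals being uniform.

Suppose first that the densities lie in a fixed Hölder ball of order $s\in(0,1]$, with positive Hölder constant. In all three cases the usual histogram and Assouad bounds [19], with bumps whose marginal integrals vanish, give $r_n\asymp n^{-s/(s+1)}$. By (16), an index satisfying (A)–(C) is equivalent to its mean exactly when
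$$\gamma=o\big(n^{(2s+1)/(2s+2)}\big).$$
In that case every test in either sampling scheme has a counterpart in the other whose power function differs uniformly by $o(1)$. For bounded $\beta$, the appearance of $\beta$ in the limiting fields of [4] therefore reflects the choice of statistic and involves no loss of information.

Without smoothness the conclusion is reversed. Already under independence, with one unknown marginal density between $1/2$ and $2$, the model is not totally bounded. By Theorem 2.7, neither sampling scheme can asymptotically reproduce the other. Yet this is the case in which the limiting field in [4] is free of $\beta$.

The number of components may also grow. For $d$ independent components with unrelated unknown marginals in a one-dimensional Hölder class of the above kind, the risks add, and $r_n\asymp d\,n^{-2s/(2s+1)}$. A Poisson sample size is then equivalent to its mean if and only if $d=o(n^{2s/(2s+1)})$.

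## REFERENCES

[1] A. Ashikhmin, G. Kramer and S. ten Brink, *Extrinsic information transfer functions: model and erasure channel properties*, IEEE Trans. Inform. Theory 50 (2004), pp. 2657–2673.

[2] B. Axelrod, S. Garg, V. Sharan and G. Valiant, *Sample amplification: increasing dataset size even when learning is impossible*, in: Proceedings of the 37th International Conference on Machine Learning, 2020.

[3] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant, *On the statistical complexity of sample amplification*, Ann. Statist. 52 (2024).

[4] L. Beghin, *Weak convergence of some randomly indexed empirical processes*, Probab. Math. Statist. 22 (2002), pp. 333–342.

[5] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford 2013.

[6] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. 39 (1953), pp. 42–47.

[7] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, New York 1968.

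[8] J. Helgeland, *Additional observations and statistical information in the case of 1-parameter exponential distributions*, Z. Wahrsch. Verw. Gebiete 59 (1982), pp. 77–100.

[9] I. A. Ibragimov and Yu. V. Linnik, *Independent and Stationary Sequences of Random Variables*, Wolters-Noordhoff, Groningen 1971.

[10] M. Kac, *On deviations between theoretical and empirical distributions*, Proc. Nat. Acad. Sci. U.S.A. 35 (1949), pp. 252–257.

[11] L. Le Cam, *On the information contained in additional observations*, Ann. Statist. 2 (1974), pp. 630–649.

[12] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, New York 1986.

[13] M. G. Low and H. H. Zhou, *A complement to Le Cam's theorem*, Ann. Statist. 35 (2007), pp. 1146–1165.

[14] E. Mammen, *The statistical information contained in additional observations*, Ann. Statist. 14 (1986), pp. 665–678.

[15] M. Nussbaum, *Asymptotic equivalence of density estimation and Gaussian white noise*, Ann. Statist. 24 (1996), pp. 2399–2430.

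[16] Y. Polyanskiy and S. Verdú, *Empirical distribution of good channel codes with nonvanishing error probability*, IEEE Trans. Inform. Theory 60 (2014), pp. 5–21.

[17] K. Ray and J. Schmidt-Hieber, *The Le Cam distance between density estimation, Poisson processes and Gaussian white noise*, Math. Stat. Learn. 1 (2018), pp. 101–170.

[18] S. Shrotriya and M. Neykov, *Revisiting Le Cam's equation: exact minimax rates over convex density classes*, arXiv preprint, 2022.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York 2009.

[20] S. Verdú and T. S. Han, *A general formula for channel capacity*, IEEE Trans. Inform. Theory 40 (1994), pp. 1147–1157.

[21] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), pp. 768–774.
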